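# Faithful Effect Curves and the Sup-Norm Optimality of Marginal Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal integration gives a curve that keeps a meaning when a regression is not additive, but it loses accuracy when the covariates are dependent. This paper determines when that loss is unavoidable. A curve is called $\delta$-faithful if its increment between any two points at distance at most $\delta$ lies within the range of the corresponding conditional effects. For Gaussian noise, smooth regression functions and a continuous positive design density, we find the exact asymptotic minimax sup-norm distance to the set of faithful curves on a compact interval. When $\delta$ is large compared with the bandwidth, no estimator improves on marginal integration with the best fixed weight. The cost in sample size is then the exponential of a Rényi radius of the design. When $\delta$ is small compared with the bandwidth, chaining partial estimators removes this cost. For Gaussian designs, fixed $\delta$ and integrated squared error on the whole line, the rate itself deteriorates beyond an explicit correlation.

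**Keywords:** Additive models; Marginal integration; Minimax lower bound; Rényi divergence; Simpson's paradox

**AMS subject classification:** 62G08, 62G20, 62C20

## 1. Introduction

Consider the regression model

$$Z_i=m(X_i,Y_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $X$ is a real covariate whose effect is to be drawn as a curve, and $Y$ gathers $d-1$ other covariates. If the model is partially additive, $m(x,y)=f(x)+g(y)$, the curve to draw is $f$, up to a constant. Otherwise the effect depends on $y$. Marginal integration (Tjøstheim and Auestad, 1994; Newey, 1994; Linton and Nielsen, 1995) then reports the average

$$f_q(x)=\int m(x,y)\,q(y)\,dy \tag{1.2}$$

for a probability density $q$. Since one weight must serve for all $x$, the method uses regions with few observations when $X$ and $Y$ are dependent.

(Chèze et al., 2003) address this difficulty by integrating over several cells and recombining the resulting partial estimators with weights that depend on $x$. Their additive simulations show a large gain. Their ozone data are not additive, however, and there the weights have to be modified by hand to give a credible wind effect. They also note that plugging in the theoretically efficient weight fails. This raises a general question. Can any method have the accuracy available under additivity and still summarize the conditional effects correctly without it?

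Three lines of earlier work bear on this question.

The first assumes additivity. A component can then be estimated as well as if the others were known (Linton, 1997; Fan et al., 1998; Mammen et al., 1999; Horowitz et al., 2006; Wahl, 2014). Integration and backfitting are compared in (Sperlich et al., 1999).

The second takes a weighted average as its target. The best weights for finitely many treatments are studied in (Crump et al., 2009; Li and Li, 2019; Goldsmith-Pinkham et al., 2024). The last paper, which is the closest to our question, also shows that additive least squares need not estimate convex averages of the effects. For a continuous treatment and a given weight, (Kim and Wang, 2026) obtain minimax rates in terms of overlap. These results do not exclude that a nonlinear or data-dependent summary is easier to estimate.

The third averages derivatives locally and integrates them (Apley and Zhu, 2020; Zhang et al., 2024). Such a curve respects infinitesimal comparisons, but need not respect finite ones.

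We prescribe no target. We ask only for unanimity: if moving from $x'$ to $x$ raises $m(\cdot,y)$ by at least $c$ for every $y$, then the curve must rise by at least $c$. This is a quantitative way of excluding Simpson's paradox, and we require it only for $|x-x'|\le\delta$. Let $h_n$ be the usual sup-norm bandwidth. Under the smoothness, Gaussian noise and design assumptions of Paragraph 3.1, the answers are as follows.

- If $\delta_n/h_n\to\infty$, marginal integration with a fixed weight is asymptotically minimax in every weighted sup-norm, constant included, among all estimators. The accuracy of the additive model is attainable at all points only if the conditional law of $Y$ is the same throughout the interval studied.
- If $\delta_n/h_n\to0$, a chained estimator attains the accuracy of the additive model, constant included, without additivity.
- Under strong dependence the rate itself is affected. We find the minimax exponent for Gaussian designs on the whole line, and the minimax rate for designs with no common overlap.

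The first result recalls the theorem of (Harsanyi, 1955), which derives weighted averaging from unanimity and linearity axioms. No linearity is assumed here, and faithful curves need not be averages. The conclusion is that the other faithful curves bring no gain in the worst case. The main step is the lower bound, which hides a cycle of comparisons, of Condorcet type, below the noise level. The one-dimensional tools come from the sup-norm theory of (Korostelev, 1993; Donoho, 1994), extended to random designs by (Bertin, 2004; Gaïffas, 2005).

Section 2 defines faithful curves and the estimators. Section 3 gives the exact constants, and Section 4 treats strong dependence. The proofs are in the appendices.

## 2. Faithful curves and partial estimators

### 2.1. Notations

The covariate $Y$ takes its values in $\mathcal Y\subset\mathbb R^{d-1}$, a product of nondegenerate closed intervals, bounded or not. The curve is estimated on a nondegenerate compact interval $I$, contained in the interior of a compact interval $J$. We write $p$ for the density of $(X,Y)$, $p^X$ for that of $X$, and $p(y|x)$ for the conditional density.

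Let $s>0$ and let $\ell$ be the largest integer strictly less than $s$. Set

$$[u]_s=\sup_{x\ne x'}\frac{|u^{(\ell)}(x)-u^{(\ell)}(x')|}{|x-x'|^{s-\ell}},\qquad A_s=\sup\{u(0):[u]_s\le1,\ \|u\|_{L^2(\mathbb R)}\le1\}.$$

For noise variance $\sigma^2$ and Hölder constant $L$, the bandwidth and the Korostelev–Donoho risk are

$$h_n=\Big(\frac{2\sigma^2\log n}{(2s+1)L^2n}\Big)^{1/(2s+1)},\qquad \psi_n=A_sLh_n^s .$$

We use the conjugate exponents $\kappa=(2s+1)/s$ and $\alpha=(2s+1)/(s+1)$, and put $\gamma=\alpha-1$. For a probability density $q$ on $\mathcal Y$, let

$$e_q(x)=\Big(\int_{\{q>0\}} q(y)^\alpha p(x,y)^{-\gamma}dy\Big)^{1/\alpha},\qquad e_0(x)=p^X(x)^{-1/\kappa}. \tag{2.1}$$

By Hölder's inequality $e_q(x)\ge e_0(x)$, with equality for $q=p(\cdot|x)$.

### 2.2. Faithful curves

For $\delta>0$, a function $f:I\to\mathbb R$ is *$\delta$-faithful* to $m$ if, for all $x,x'\in I$ with $|x-x'|\le\delta$,

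$$\inf_y\{m(x,y)-m(x',y)\}\le f(x)-f(x')\le\sup_y\{m(x,y)-m(x',y)\}. \tag{2.2}$$

Let $\mathcal F_\delta(m)$ be the set of these curves. It contains every $f_q$. It also contains nonlinear summaries, such as $x\mapsto\operatorname{median}\,m(x,Y)$.

Given a positive continuous function $w$ on $I$, the loss of an estimator $\widehat f$ is

$$\mathcal L_{\delta,w}(\widehat f,m)=\inf_{f\in\mathcal F_\delta(m)}\ \sup_{x\in I}\frac{|\widehat f(x)-f(x)|}{w(x)}. \tag{2.3}$$

A band of shape $w$ around $\widehat f$ thus has to contain some faithful curve, which may depend on the data.

REMARK 2.1. If $m=f+g$, then $\mathcal F_\delta(m)=\{f+c:c\in\mathbb R\}$ for every $\delta$. So (2.3) reduces to the usual sup-norm loss for an additive component, modulo constants.

### 2.3. Recombination with fixed weights

We start from a pilot estimator $\widehat m_n$. Divide $J\times\mathcal Y$ into boxes whose sides are of order $h_n/\log n$ in $x$ and $n^{-\nu}$ in each coordinate of $y$, with $\nu$ as in (3.1) below. On each box, fit by least squares a polynomial of degree at most $\ell$ in $x$ and at most $r-1$ in each coordinate of $y$. Here $r$ is the smoothness in $y$. Take zero if the fit is not unique.

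For a compact box $\mathcal D\subset\mathcal Y$ and a kernel $K$, with $K_h=h^{-1}K(\cdot/h)$, the partial estimator is

$$\widehat f_n^{\mathcal D}(x;h)=\frac1{|\mathcal D|}\int_{\mathcal D}\int K_h(t-x)\,\widehat m_n(t,y)\,dt\,dy .$$

A *step density* is a finite sum $q=\sum_j\pi_j\mathbf 1_{\mathcal D_j}/|\mathcal D_j|$, where the boxes $\mathcal D_j$ have disjoint interiors and the positive weights $\pi_j$ sum to one. We estimate $f_q$ by

$$\widehat f_n^{\,q}(x)=\sum_j\pi_j\,\widehat f_n^{\mathcal D_j}\big(x;\lambda_j(x)h_n\big), \tag{2.4}$$

where the $\lambda_j$ are positive step functions. The bandwidths depend on $x$ and on the cell, while the weights do not depend on $x$.

### 2.4. Chained estimators

Cut $I$ at points $c_0<\dots<c_N$, and choose a step density $q_j$ close to $p(\cdot|x)$ for $x$ near $[c_{j-1},c_j]$. We join the curves $f_{q_j}$ continuously. Each junction is placed where the difference $u_j=f_{q_{j+1}}-f_{q_j}$ is nearly monotone.

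Fix $C_s\ge1$ such that every polynomial $P$ of degree at most $\ell$ satisfies

$$\max_{[-1,\ell+1]}|P''|\le C_s\max_{0\le i\le\ell}|P'(i)|, \tag{2.5}$$

and let $H=\max(h_n,C_s\delta)$. Estimate $u_j$ by the difference $\widetilde u_j$ of two estimators (2.4), with all bandwidths replaced by $n^{-1/(2s+1)}$. Let $P_j$ be the polynomial of degree at most $\ell$ that interpolates $\widetilde u_j$ at the nodes $c_j+iH$, $0\le i\le\ell$. Let $a_j$ be a node where $|P_j'|$ is largest. The *chained estimator* is

$$\widehat f_n^{\,ch}(x)=\widehat f_n^{\,q_j}(x)-\sum_{1\le i<j}\widetilde u_i(a_i),\qquad x\in I\cap(a_{j-1},a_j], \tag{2.6}$$

with $a_0=-\infty$ and $a_N=+\infty$. It is a finite-step relative of the accumulated local effects of (Apley and Zhu, 2020).

## 3. Asymptotic results

### 3.1. Model assumptions

**Assumptions [M].**

[M1] *The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the sequence $(X_i,Y_i)$.*

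[M2] *The sequence $(X_i,Y_i)$ is strictly stationary, and its $\beta$-mixing coefficients decay exponentially.*

[M3] *$p$ is continuous on $J\times\mathcal Y$, and $p^X=\int p(\cdot,y)dy$ is continuous and positive on $J$.*

[M4] *$m$ belongs to the class $\mathcal M$ of functions on $\mathbb R\times\mathcal Y$ with the following two properties. For every $y$, $[m(\cdot,y)]_s\le L$. For every $x$, $m(x,\cdot)$ is $C^r$, with derivatives of orders $0$ to $r$ bounded by $B$. Here $L,B>0$ and $r>(d-1)/2$ is an integer.*

Some statements also require

[P] *$p>0$ on $I\times\mathcal Y$.*

By [M4], we can fix $\nu$ such that

$$\frac{s}{(2s+1)r}<\nu<\frac{2s}{(2s+1)(d-1)}. \tag{3.1}$$

The design law and the constants above are fixed, and estimators may depend on them. The estimators of Section 2 use the design law only through finitely many tuning constants. For $c>0$, define

$$\mathcal R_n(\delta,w,c)=\inf_{\widehat f}\ \sup_{m\in\mathcal M}\mathbb P_m\big[\mathcal L_{\delta,w}(\widehat f,m)>c\,\psi_n\big],$$

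where the infimum is over all estimators. The two relevant constants are

$$\Lambda(w)=\inf_q\ \sup_{x\in I}\frac{e_q(x)}{w(x)},\qquad \Lambda_0(w)=\sup_{x\in I}\frac{e_0(x)}{w(x)},$$

where $q$ ranges over all probability densities on $\mathcal Y$.

### 3.2. Comparisons beyond the bandwidth

THEOREM 3.1. *Assume that [M] and [P] hold and that $\delta_n/h_n\to\infty$.*

*1. If $c>\Lambda(w)$, there is an estimator (2.4), with $q$ independent of $n$, such that*

$$\sup_{m\in\mathcal M}\mathbb P_m\Big[\sup_I|\widehat f_n^{\,q}-f_q|/w>c\,\psi_n\Big]\to0 .$$

*In particular $\mathcal R_n(\delta_n,w,c)\to0$.*

*2. If $c<\Lambda(w)$, then $\mathcal R_n(\delta_n,w,c)\to1$.*

*3. Let $\delta>0$ be fixed and $c<\Lambda(w)$. For any estimators $\widehat f_n$ there are $m_n\in\mathcal M$ such that, with $\mathbb P_{m_n}$-probability tending to one, some $x,x'\in I$ with $|x-x'|\le\delta$ satisfy*

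$$\widehat f_n(x)-\widehat f_n(x')+c\,\psi_n\{w(x)+w(x')\}<\inf_y\{m_n(x,y)-m_n(x',y)\}.$$

Since $w$ is arbitrary, this is a complete class theorem. If any method gives a band of half-width $\psi_nw$ that contains a faithful curve with probability tending to one uniformly over $\mathcal M$, then marginal integration does so with half-width $(1+\eta)\psi_nw$, for any $\eta>0$. Part 3 shows that a band which is too narrow already fails on a single short comparison.

REMARK 3.1. Short comparisons are not individually hard. For any $\eta>0$ and small enough $\delta$, every pair with $|x-x'|\le\delta$ lies in an interval on which one weight $q_j$ has $e_{q_j}\le(1+\eta)e_0$ (Appendix C). By Lemma A.3, all these comparisons can be made simultaneously with nearly the accuracy $\psi_ne_0$. The additional cost comes from writing them as increments of one curve.

### 3.3. Comparisons within the bandwidth

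THEOREM 3.2. *Assume that [M] holds.*

*1. If $\delta_n/h_n\to0$ and $c>\Lambda_0(w)$, then $\mathcal R_n(\delta_n,w,c)\to0$, and this is achieved by an estimator (2.6).*

*2. If $c<\Lambda_0(w)$, then $\mathcal R_n(\delta_n,w,c)\to1$ for any positive sequence $\delta_n$, even when $\mathcal M$ is restricted to functions of $x$ alone.*

REMARK 3.2. By Remark 2.1, $\Lambda_0(w)$ is also the exact constant in the partially additive model. The half-width $\psi_ne_0$ is the one found by (Gaïffas, 2005) for a single covariate. The local weights of (Fan et al., 1998), whose direct use fails in Remark 4.5 of (Chèze et al., 2003), thus give an efficient estimator once the offsets in (2.6) are subtracted.

Since $\psi_n$ is proportional to $(\log n/n)^{1/\kappa}$, reaching the half-width $\psi_ne_0$ in the regime of Theorem 3.1 takes asymptotically $\Pi=\Lambda(e_0)^\kappa$ times as many observations as under additivity. Let $D_\alpha(q\|q')=\gamma^{-1}\log\int q^\alpha q'^{-\gamma}$ be the Rényi divergence.

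COROLLARY 3.3. *Under [M] and [P],*

$$\log\Pi=\inf_q\ \sup_{x\in I}D_\alpha\big(q\,\|\,p(\cdot|x)\big),\qquad \alpha=\frac{2s+1}{s+1}.$$

*Moreover, $\Pi=1$ if and only if $p(\cdot|x)$ is the same for all $x\in I$.*

PROOF. By (2.1), $(e_q(x)/e_0(x))^\kappa=\exp D_\alpha(q\|p(\cdot|x))$. The last assertion follows from Pinsker's inequality, $D_\alpha(q\|q')\ge\|q-q'\|_1^2/2$. ∎

REMARK 3.3. These are worst-case results, and an estimator may do better at a particular $m$. We do not determine the constant when $\delta_n/h_n$ has a finite positive limit.

## 4. Strongly dependent covariates

### 4.1. Gaussian designs

In this paragraph, $\mathcal Y=\mathbb R^{d-1}$ and the $(X_i,Y_i)$ are independent copies of a nondegenerate Gaussian vector with $X\sim\mathcal N(0,1)$. Assumptions [M1] and [M4] remain in force. Let $\rho^2=\mathbb V\mathrm{ar}(\mathbb E[X|Y])<1$ be the squared multiple correlation.

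PROPOSITION 4.1. *Let $I=[-x_0,x_0]$, $\omega=x_0\rho/\sqrt{1-\rho^2}$ and $W\sim\mathcal N(0,1)$. Then*

$$\Pi=\frac{e^{\omega^2/2}}{\mathbb E\big[\cosh(\gamma\omega W)^{-1/\gamma}\big]}\ \ge\ \exp\Big(\frac{x_0^2\rho^2}{2(1-\rho^2)}\Big).$$

Take $s=2$ and $I=[-2,2]$, with the two bivariate designs simulated by (Chèze et al., 2003). The formula gives $\Pi\approx1.14$ for $\rho=0.2$ and $\Pi\approx76$ for $\rho=0.8$.

On the whole line, the cost appears in the rate.

THEOREM 4.2. *Define $\mathcal F_\delta(m)$ with $I=\mathbb R$ and any fixed $\delta>0$. Then*

$$\inf_{\widehat f}\ \sup_{m\in\mathcal M}\mathbb E_m\inf_{f\in\mathcal F_\delta(m)}\int(\widehat f-f)^2p^X=n^{-\min\{2s/(2s+1),\ 1-\rho^2\}+o(1)}.$$

*This exponent is attained by marginal integration over one fixed cube.*

The one-dimensional exponent is therefore lost exactly when $\rho^2>1/(2s+1)$. For $s=2$, the exponent is $0.8$ at $\rho=0.2$ and $0.36$ at $\rho=0.8$.

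### 4.2. Designs without common overlap

THEOREM 4.3. *Assume that [M] holds, and let $0<\delta_n\le1$.*

*1. There are a constant $C$ and estimators $\widehat f_n$ such that*

$$\sup_{m\in\mathcal M}\mathbb P_m\big[\mathcal L_{\delta_n,1}(\widehat f_n,m)>C(\psi_n+\delta_n^s)\big]\to0 .$$

*2. Assume also that $\mathcal Y$ is compact and that, for each $y\in\mathcal Y$, $p$ vanishes near $(x,y)$ for some $x\in I$. Then, for some $c>0$ and all large $n$,*

$$\inf_{\widehat f}\sup_{m\in\mathcal M}\mathbb P_m\big[\mathcal L_{\delta_n,1}(\widehat f,m)\ge c(\psi_n+\delta_n^s)\big]\ge1/2 .$$

An example is $I=\mathcal Y=[0,1]$, with $p$ proportional to $(1/4-|x-y|)_+$. An additive component is then estimable with the oracle constant. Yet for any fixed $\delta>0$, however small, no estimator is uniformly consistent for the set of faithful curves.

## Appendix A.

This appendix studies the estimator (2.4) and proves Part 1 of Theorem 3.1. Throughout the proofs, $C$ denotes a constant independent of $n$ and $m$. The first lemma is a form of the optimal recovery duality of (Donoho, 1994).

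LEMMA A.1. *Let $\eta>0$.*

*1. There is $\phi\in C_c^\infty(\mathbb R)$ with $[\phi]_s<1$, $\|\phi\|_2\le1$ and $\phi(0)>A_s-\eta$.*

*2. There are $K\in C_c^\infty(\mathbb R)$ and $B_K\ge0$ such that $\|K\|_2+B_K<A_s+\eta$ and $|\int Ku-u(0)|\le B_K[u]_s$ whenever $[u]_s<\infty$.*

LEMMA A.2. *Assume [M], and let $S\subset J\times\mathcal Y$ be a compact set on which $p>0$. There are events $\Omega_n$, depending only on the design, with $\mathbb P[\Omega_n]\to1$, on which the following holds. On $S$ we have $\widehat m_n=m+o(\psi_n)+\zeta_n$, uniformly over $S$ and $\mathcal M$. Given the design, $\zeta_n$ is a centered Gaussian field that does not depend on $m$, and uniformly in $G\in L^2(S)$,*

$$\mathbb V\mathrm{ar}\Big(\iint G\zeta_n\,\Big|\,\text{design}\Big)\le(1+o(1))\frac{\sigma^2}n\iint\frac{G^2}p. \tag{A.1}$$

LEMMA A.3. *Assume [M]. Let $I'\subset I$ be a compact interval and $q$ a step density with $p>0$ on $I'\times\operatorname{supp}q$. For every $\eta>0$, the estimator (2.4) can be tuned so that*

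$$|\widehat f_n^{\,q}-f_q|\le(1+\eta)\,\psi_n\,e_q\quad\text{on }I'$$

*with probability tending to one, uniformly over $\mathcal M$. If all bandwidths are instead $n^{-1/(2s+1)}$, the error at any deterministic sequence of points of $I'$ is $o_P(\psi_n)$, uniformly over $\mathcal M$.*

PROOF OF LEMMA A.1. Suppose $[u]_s\le1$ and $\|u\|_2\le1$. Comparing $u$ with its Taylor polynomial on unit intervals shows that $u,\dots,u^{(\ell)}$ are bounded by a constant. Hence $A_s<\infty$. By Leibniz's formula, multiplying $u$ by a smooth cutoff at scale $R$ gives a seminorm at most $1+o(1)$ as $R\to\infty$. Mollifying with a nonnegative kernel and multiplying by a factor close to one gives Part 1.

Let $A_s(R)$ be the supremum defining $A_s$, taken over functions on $[-R,R]$. By the same bounds and the Arzelà–Ascoli theorem, $\limsup_{R\to\infty}A_s(R)\le A_s$. The functional $u\mapsto u(0)$ has norm $A_s(R)$ for the norm $\max(\|u\|_2,[u]_s)$. The Hahn–Banach theorem therefore gives $K_0\in L^2[-R,R]$ and $B_0\ge0$ with

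$$\Big|u(0)-\int K_0u\Big|\le B_0[u]_s,\qquad\|K_0\|_2+B_0\le A_s(R).$$

Convolve $K_0$ with a smooth compactly supported kernel of width $b$ that reproduces polynomials of degree $\ell$. This adds $O(b^s)$ to $B_0$ and $o(1)$ to the $L^2$ norm as $b\to0$. ∎

PROOF OF LEMMA A.2. For large $n$, $p$ is bounded below and uniformly continuous on the union of the boxes that meet $S$. Let $E$ be such a box and $p_E$ the value of $p$ at its center. By (3.1), $n|E|\ge n^b$ for some $b>0$.

Let $\mathbf v$ be the vector of tensor Legendre polynomials, orthonormal for the uniform probability on $E$ and set to zero outside $E$. The Gram matrix $\Gamma_E=\sum_i\mathbf v\mathbf v^{\mathsf T}(X_i,Y_i)$ has mean $n|E|p_E(\mathrm{Id}+o(1))$.

Split the indices into arithmetic progressions of step $l=\lceil\log^2n\rceil$. Each subsample is within total variation distance $n\beta(l)$ of an independent sample (Doukhan, 1994). Apply Bernstein's inequality to each subsample, with relative deviation $1/\log n$. The failure probabilities decay faster than any power of $n$. Hence, on an event $\Omega_n$ of probability tending to one,

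$$\Gamma_E=n|E|p_E(\mathrm{Id}+o(1))$$

for all these boxes simultaneously. On $\Omega_n$, the least squares map is uniformly bounded in sup-norm and reproduces the fitted polynomial space.

Interpolate $m$ in $x$ at $\ell+1$ equispaced points of the box, and replace each of the $\ell+1$ functions of $y$ by its Taylor polynomial of degree $r-1$. The error is at most $C\{(h_n/\log n)^s+n^{-\nu r}\}=o(\psi_n)$. This proves the bias assertion.

Finally, put $\mathbf g=|E|^{-1}\iint_EG\mathbf v$. The box $E$ contributes to the variance

$$\sigma^2|E|^2\,\mathbf g^{\mathsf T}\Gamma_E^{-1}\mathbf g\le(1+o(1))\frac{\sigma^2}{np_E}\iint_EG^2,$$

by Bessel's inequality. Different boxes are conditionally independent, which gives (A.1). ∎

PROOF OF LEMMA A.3. On $I'\times\operatorname{supp}q$, set

$$\lambda(x,y)=\Big(\frac{q(y)}{p(x,y)\,e_q(x)}\Big)^{1/(s+1)}.$$

Direct computation gives

$$\int q\lambda^s\,dy=e_q(x),\qquad\int\frac{q^2}{\lambda p}\,dy=e_q(x)^2. \tag{A.2}$$

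Let $\eta'>0$. Subdivide the cells, which does not change $q$. By uniform continuity, we can then replace $\lambda$ by step functions $\lambda_j(x)$ while increasing both integrals by a factor at most $1+\eta'$. Take $K$ from Lemma A.1 and work conditionally on a design in $\Omega_n$.

The bias is at most $(1+\eta')B_KLh_n^se_q(x)+o(\psi_n)$. By (A.1) and (A.2), the Gaussian term $U_n(x)$ has variance at most

$$(1+\eta'+o(1))\,\frac{\sigma^2\|K\|_2^2\,e_q(x)^2}{nh_n}.$$

On each interval where the $\lambda_j$ are constant, $U_n$ is smooth and $\mathbb V\mathrm{ar}\,U_n'(x)\le C/(nh_n^3)$. Take there a grid of step $h_n/\log n$. The integral of $|U_n'|$ over one step has sub-Gaussian norm $O((nh_n)^{-1/2}/\log n)$, so the largest oscillation over a step is $o_P(\psi_n)$.

The logarithm of the number of grid points is equivalent to $\log n/(2s+1)$, and

$$\sigma\Big(\frac{2\log n}{(2s+1)nh_n}\Big)^{1/2}=Lh_n^s.$$

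A Gaussian union bound thus gives $|U_n|\le(1+\eta')\|K\|_2Lh_n^se_q$ on $I'$, with probability tending to one. Adding the bias, and taking $\eta'$ small and $\|K\|_2+B_K$ close to $A_s$, proves the first assertion.

With bandwidth $n^{-1/(2s+1)}$, the bias and the standard deviation at one point are $O(n^{-s/(2s+1)})+o(\psi_n)=o(\psi_n)$. ∎

PROOF OF THEOREM 3.1, PART 1. Choose $q$ with $\sup_Ie_q/w<c$. The inequality persists when $q$ is restricted to a large compact box and renormalized. On this box, $p(x,\cdot)$ lies between two positive constants for all $x\in I$. The norms $q\mapsto e_q(x)$ are therefore uniformly equivalent to the $L^\alpha$ norm. Averaging $q$ over the cells of a fine grid gives a step density that still satisfies the inequality. Apply Lemma A.3, and recall that $f_q$ is $\delta$-faithful for every $\delta$. ∎

## Appendix B.

This appendix proves the lower bounds of Theorems 3.1 and 3.2. We first turn the absence of a good common weight into finitely many perturbations. Write

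$$\|t\|_x=\Big(\int|t(y)|^\kappa p(x,y)\,dy\Big)^{1/\kappa}.$$

By [M3] and Scheffé's lemma, $x\mapsto p(x,\cdot)$ is uniformly continuous from $J$ into $L^1(\mathcal Y)$.

LEMMA B.1. *Assume [M3], [P] and $\Lambda(w)>1$. There are nondegenerate compact intervals $I_1,\dots,I_k\subset I$, as short as desired, and smooth positive functions $t_1,\dots,t_k$, constant outside a compact set, such that, with $w_i=\max_{I_i}w$,*

$$\max_{x\in I_i}\|t_i\|_x<1\quad(1\le i\le k),\qquad\inf_{y\in\mathcal Y}\sum_{i=1}^kt_i(y)>\sum_{i=1}^kw_i. \tag{B.1}$$

PROOF. Fix $1<c<\Lambda(w)$. The measures $p(x,y)dy$, $x\in I$, are uniformly tight. So there are a compact box $\mathcal Y_0\subset\mathcal Y$ and a smooth positive $t_0$, constant outside a compact set, such that $t_0=2\max w$ on $\mathcal Y\setminus\mathcal Y_0$ and $\max_I\|t_0\|_x<1-1/c$.

In $C(\mathcal Y_0)$, consider the convex hull of the functions

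$$t-w(x),\qquad x\in I,\quad0\le t\in C_c^\infty(\mathbb R^{d-1}),\quad\|t\|_x\le1/c.$$

Suppose it contains no strictly positive function. Separating it from the open cone of such functions gives a probability measure $Q$ on $\mathcal Y_0$ with $\int t\,dQ\le w(x)$ for all these pairs $(x,t)$. By scaling and mollification,

$$\Big|\int t\,dQ\Big|\le c\,w(x)\,\|t\|_x$$

for every $x\in I$ and every continuous compactly supported $t$. By the duality of $L^\kappa$ and $L^\alpha$, $Q$ has a density $q$ with $e_q\le cw$ on $I$. This contradicts $c<\Lambda(w)$.

Some finite convex combination is therefore strictly positive on $\mathcal Y_0$. We may take its coefficients rational, and then equal by repeating terms. Add $t_0$ to each function $t$ that occurs. This gives (B.1) with points in place of intervals, and continuity in $x$ gives the intervals. ∎

*The construction.* The following family is also used in Appendix D. Given functions $t_i$ and intervals $I_i$, put $\tau_0=0$ and $\tau_i=t_1+\dots+t_i$. Choose a spacing $\Delta$ and an amplitude $V$, and let $z_j=j\Delta$. Define functions $b_j$, periodic in $j$ with period $2k+1$, by

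$$b_{2i}=2\tau_i\quad(0\le i\le k),\qquad b_{2i-1}=\tau_{i-1}+\tau_i\quad(1\le i\le k).$$

The points $z_j\in I$ with $j\equiv2i$ modulo $2k+1$ are the *relays* of level $i$. The points $z_j\in I_i$ with $j\equiv2i-1$ are the *probes* of type $i$, and $S_i$ is the set of their indices.

Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Let $g_i(\cdot,y)$ be supported in $(-\Delta/2,\Delta/2)$, with $g_i(0,y)=Vt_i(y)$. For signs $\xi_j=\pm1$, set

$$m_\xi(x,y)=V\sum_{j\in\mathbb Z}b_j(y)\,\chi\Big(\frac{x-z_j}\Delta\Big)+\sum_{i=1}^k\sum_{j\in S_i}\xi_j\,g_i(x-z_j,y). \tag{B.2}$$

At a relay of level $i$, the section $m_\xi(z_j,\cdot)$ is $2V\tau_i$. At a probe of type $i$, it is $2V\tau_i$ if $\xi_j=1$ and $2V\tau_{i-1}$ if $\xi_j=-1$.

LEMMA B.2. *Suppose $(2k+1)\Delta\le\min(\delta,|I|)$. For each $i$, let $z_i^+$ and $z_i^-$ be probes of type $i$ with signs $+1$ and $-1$. Then every $f\in\mathcal F_\delta(m_\xi)$ satisfies*

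$$\sum_{i=1}^k\{f(z_i^+)-f(z_i^-)\}\ge2V\inf\tau_k. \tag{B.3}$$

PROOF. By (2.2), $f$ takes the same value at two points within distance $\delta$ that have the same section. So $f$ has a common value $v_i$ on the relays of level $i$. Every point of $I$ is within $\delta$ of a relay of each level, whence $f(z_i^+)=v_i$ and $f(z_i^-)=v_{i-1}$. The sum is $v_k-v_0$. Apply (2.2) to nearby relays of levels $k$ and $0$. ∎

Now draw the signs independently and uniformly. Given statistics $T_j$, let $E_i$ be the event that $T_j>T_{j'}$ for all $j,j'\in S_i$ with $\xi_j=1$ and $\xi_{j'}=-1$. Let $\Phi$ be the standard normal distribution function, and put

$$\mu_j^2=\sigma^{-2}\sum_{l=1}^ng_i(X_l-z_j,Y_l)^2,\qquad j\in S_i.$$

LEMMA B.3. *Under [M1], $\ \mathbb P[E_i\mid\text{design}]\le(|S_i|+1)\prod_{j\in S_i}\Phi(\mu_j)$.*

PROOF. The bumps have disjoint supports, so the signs are independent given the data. Let $\varpi_j$ be the larger of the two posterior probabilities of $\xi_j$.

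For each number of plus signs, at most one sign vector on $S_i$ satisfies $E_i$. The posterior probability of $E_i$ is thus at most $(|S_i|+1)\prod_j\varpi_j$. Given the design, the $\varpi_j$ are independent. The mean of $\varpi_j$ is the success probability of the Bayes test between $\mathcal N(\mu_j,1)$ and $\mathcal N(-\mu_j,1)$, which is $\Phi(\mu_j)$. ∎

PROOF OF THEOREM 3.1, PART 2. Replace $w$ by $c'w$ with $c<c'<\Lambda(w)$, so that now $\Lambda(w)>1$. It suffices to show that, under the prior on signs, the band $\widehat f\pm\psi_nw$ contains a faithful curve with probability tending to zero, uniformly over estimators.

Take $I_i$ and $t_i$ from Lemma B.1. By Lemma A.1, choose $\phi$ such that

$$G=\frac{\phi(0)}{A_s}\inf\tau_k-\sum_{i=1}^kw_i>0. \tag{B.4}$$

In (B.2), with a large constant $T$, take

$$\Delta=Th_n,\qquad V=Lh_n^s\phi(0),\qquad g_i(x,y)=Lh_n^s\,t_i(y)\,\phi\Big(\frac x{h_nt_i(y)^{1/s}}\Big).$$

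*Membership in $\mathcal M$.* Each $g_i(\cdot,y)$ has seminorm $L[\phi]_s<L$. Its support has length at most $Ch_n$, and its derivative of order $\ell$ is at most $Ch_n^{s-\ell}$, with $C$ independent of $T$. For large $T$, the second sum in (B.2) therefore has seminorm at most $L[\phi]_s$. The first sum has seminorm at most $CT^{-s}$. Fix $T$ so that the total is at most $L$. All derivatives in $y$ of orders $0$ to $r$ are $O(h_n^s)$. Hence $m_\xi\in\mathcal M$ for large $n$.

*The signs cannot be sorted.* Put $M=|S_i|$, which is of order $1/h_n$, and $\bar\mu^2=M^{-1}\sum_{j\in S_i}\mu_j^2$. We have

$$\int g_i(x,y)^2dx\le L^2h_n^{2s+1}t_i(y)^\kappa .$$

By (B.1) and the $L^1$ continuity of $p(x,\cdot)$, there is $\theta<1$ such that

$$\mathbb E\bar\mu^2\le(\theta+o(1))\frac{nL^2h_n^{2s+1}}{\sigma^2}=(\theta+o(1))\frac{2\log n}{2s+1}.$$

The variable $\bar\mu^2$ is a sum of $n$ terms bounded by $Ch_n^{2s+1}$. By [M2], its variance is $O(nh_n^{4s+2})=o(1)$.

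The function $v\mapsto1-\Phi(\sqrt v)$ is convex and decreasing. So, with probability tending to one,

$$\sum_{j\in S_i}\{1-\Phi(\mu_j)\}\ge M\{1-\Phi(\bar\mu)\}\ge n^{(1-\theta)/(2s+1)-o(1)}.$$

Lemma B.3 with $T_j=\widehat f(z_j)$ gives $\mathbb P[E_i]\to0$, uniformly over estimators. Thus, with probability tending to one, there are probes $z_i^+,z_i^-$ of each type $i$, with signs $+1$ and $-1$, such that

$$\widehat f(z_i^+)\le\widehat f(z_i^-),\qquad1\le i\le k. \tag{B.5}$$

*Conclusion.* If (B.5) holds and $|\widehat f-f|\le\psi_nw$, then

$$\sum_i\{f(z_i^+)-f(z_i^-)\}\le2\psi_n\sum_iw_i<2V\inf\tau_k,$$

by (B.4). Since $\delta_n/h_n\to\infty$, Lemma B.2 applies for large $n$ and shows that $f$ is not faithful. ∎

PROOF OF THEOREM 3.1, PART 3. Keep the same normalization of $w$, and take the $I_i$ shorter than $\delta$. Repeat each pair $(I_i,t_i)$ $R$ times in succession, and apply the construction to this list of length $kR$. The gap (B.4) becomes $RG$. For fixed $R$, (B.5) still holds with probability tending to one.

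On that event, suppose that all pairs with $|x-x'|\le\delta$ satisfy

$$\widehat f(x)-\widehat f(x')\ge\inf_y\{m_\xi(x,y)-m_\xi(x',y)\}-\psi_n\{w(x)+w(x')\}. \tag{B.6}$$

Join $z_i^+$ to $z_{i+1}^-$, with indices taken modulo $kR$. Within a run of repetitions, the two points are within $\delta$ and have the same section. One application of (B.6) then loses at most $\psi_n(w_i+w_{i+1})$.

Each of the $k$ other joins can be made through relays of level $i$, in at most $N_\delta=\lceil2|I|/\delta\rceil+2$ steps of length at most $\delta$. The section changes only at the last step of the join from $z_{kR}^+$ to $z_1^-$, where it falls from $2V\tau_{kR}$ to zero.

Summing (B.6) over all steps and using (B.5),

$$0\ge\sum_{i=1}^{kR}\{\widehat f(z_i^+)-\widehat f(z_{i+1}^-)\}\ge2\psi_n\,(RG-kN_\delta\max w).$$

This is false for large $R$. So (B.6) fails for some pair with prior-averaged probability tending to one, and hence under some sequence $m_n=m_{\xi^{(n)}}$. ∎

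PROOF OF THEOREM 3.2, PART 2. Normalize so that $\Lambda_0(w)>1$, and pick $x\in I$ with $w(x)<e_0(x)$. Then (B.1) holds with $k=1$, a constant $t_1$ between these two numbers, and a short interval containing $x$. The functions $m_\xi$ do not depend on $y$. By Remark 2.1, (B.3) therefore holds for every $\delta>0$. The rest of the proof of Part 2 of Theorem 3.1 does not use [P] and applies unchanged. ∎

## Appendix C.

This appendix studies the chained estimator. The next lemma shows that two faithful curves can be joined wherever their difference is nearly monotone.

LEMMA C.1. *Let $f_1,f_2\in\mathcal F_\delta(m)$ and $[a-\delta,a+\delta]\subset I$. Suppose that $u=f_2-f_1$ is within $\eta$ of a monotone function on this interval. Then some $f\in\mathcal F_\delta(m)$ is within $2\eta$, on $I$, of the curve equal to $f_1$ for $x\le a$ and to $f_2-u(a)$ for $x>a$.*

PROOF. Let $S(z)=\operatorname{sign}(z)(|z|-2\eta)_+$ and

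$$f(x)=f_1(x)+S\big(u(x)-u(a)\big)\mathbf 1_{\{x>a\}}.$$

The distance bound is clear. Take $x'<x\le x'+\delta$. We claim that the increment of $f-f_1$ lies between $0$ and $u(x)-u(x')$.

If the two points are on the same side of $a$, this holds because $S$ is nondecreasing and 1-Lipschitz. If $x'\le a<x$, suppose by symmetry that the monotone function is nondecreasing. Then $u(x)-u(a)\ge-2\eta$, so the increment equals $(u(x)-u(a)-2\eta)_+$. Since $u(a)-u(x')\ge-2\eta$, it is either zero or at most $u(x)-u(x')$.

The increment of $f$ is therefore a convex combination of those of $f_1$ and $f_2$, and it satisfies (2.2). ∎

PROOF OF THEOREM 3.2, PART 1, AND THEOREM 4.3, PART 1.

*Choice of the weights.* Fix $\eta>0$ and $x^*\in I$. Restrict $p(\cdot|x^*)$ to a finite union of compact boxes on which it is positive and which carries nearly all its mass. Renormalize, and approximate uniformly by a step density $q$. This gives $e_q(x^*)<(1+\eta)e_0(x^*)$. The inequality persists for $x$ near $x^*$, as does the positivity of $p(x,\cdot)$ on $\operatorname{supp}q$.

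By compactness, we obtain points $c_j$ and step densities $q_j$ with the following property. On a compact interval $I_j'$ that is a neighborhood of $[c_{j-1},c_j]$ in $I$, Lemma A.3 applies to $q_j$ and $e_{q_j}\le(1+\eta)e_0$.

If $\delta_n$ exceeds a small fixed $\delta_0$, the zero estimator has loss $\mathcal L_{\delta_n,1}\le B\le C\delta_n^s$. We may therefore suppose that the windows $[c_j-H,c_j+(\ell+1)H]$, $1\le j<N$, are disjoint and contained in $I_j'\cap I_{j+1}'$.

*The junctions.* By Lemma A.3, $\widetilde u_j-u_j=o_P(\psi_n)$ at the nodes. These errors are thus at most $H^s$ with probability tending to one, and we work on that event.

By (2.5) and the choice of $a_j$, for $|x-a_j|\le\delta_n$,

$$|P_j'(x)-P_j'(a_j)|\le C_s\frac{\delta_n}H\,|P_j'(a_j)|\le|P_j'(a_j)|.$$

So $P_j$ is monotone on $[a_j-\delta_n,a_j+\delta_n]$.

The remainder $u_j-P_j$ has seminorm at most $2L$ and is bounded by $H^s$ at $\ell+1$ equispaced nodes. If $s>1$, comparison with its Taylor polynomial bounds its derivative by $CH^{s-1}$ on the window. If $s\le1$, its increments are bounded directly by the seminorm. In both cases, $u_j$ is within

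$$\eta_n=C(\delta_n/H)^{\min(s,1)}H^s$$

of a monotone function on $[a_j-\delta_n,a_j+\delta_n]$.

*A faithful curve.* Let $F_j$ be the continuous curve obtained by joining $f_{q_1},\dots,f_{q_j}$ at $a_1,\dots,a_{j-1}$. Then $F_1$ is faithful. Suppose that a faithful $f$ is within $r_j$ of $F_j$. On $[a_j-\delta_n,a_j+\delta_n]$, the difference $f_{q_{j+1}}-f$ is within $r_j+\eta_n$ of a monotone function. Lemma C.1 gives a faithful curve within $3r_j+2\eta_n$ of $F_{j+1}$. By induction, $F_N$ is within $C\eta_n$ of a faithful curve.

*Conclusion.* By Lemma A.3, uniformly over $I$ and $\mathcal M$,

$$|\widehat f_n^{\,ch}-F_N|\le(1+\eta)^2\psi_ne_0+o_P(\psi_n).$$

If $\delta_n/h_n\to0$, then eventually $H=h_n$ and $\eta_n=o(\psi_n)$. Taking $\eta$ small proves Part 1 of Theorem 3.2. In general $\eta_n\le CH^s\le C(\psi_n+\delta_n^s)$, which proves Part 1 of Theorem 4.3. ∎

## Appendix D.

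This appendix completes the proofs for Section 4.

PROOF OF PROPOSITION 4.1. Rényi divergences are invariant under invertible affine changes of $y$. We may thus assume that, given $X=x$, $Y$ has identity covariance and mean $(x\rho/\sqrt{1-\rho^2},0,\dots,0)$.

The function $x\mapsto\int q^\alpha p(y|x)^{-\gamma}dy$ is convex, so its supremum on $I$ is attained at an endpoint. The average of the two endpoint values is $\int q^\alpha\Psi^{-\gamma}$, where

$$\Psi(y)=p(y|0)\,e^{-\omega^2/2}\cosh(\gamma\omega y_1)^{-1/\gamma}.$$

By Hölder's inequality, this average is at least $(\int\Psi)^{-\gamma}$, with equality for $q=\Psi/\int\Psi$. For this $q$, the two endpoint values agree by symmetry. Corollary 3.3 gives $\Pi=1/\int\Psi$. ∎

*Unobserved probes.* The two remaining lower bounds use (B.2) with smooth functions $t_i\ge0$ that sum to one and have bounded derivatives. Take

$$g_i(x,y)=Vt_i(y)\chi(x/\Delta),\qquad V=c_*\Delta^s,\qquad\Delta\le1.$$

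For a small constant $c_*$, all $m_\xi$ belong to $\mathcal M$. Choose $\Delta$ small enough that Lemma B.2 applies and $(|S_i|+1)2^{-|S_i|}\le1/(2k)$ for every $i$.

Suppose that all the bumps $g_i(\cdot-z_j,\cdot)$, $j\in S_i$, vanish at the design points. Then all $\mu_j$ are zero. By Lemma B.3, for any statistics $T_j$, none of the $E_i$ occurs with conditional probability at least $1/2$. In that case, Lemma B.2 gives

$$\max_{i}\max_{j\in S_i}|T_j-f(z_j)|\ge V/k\quad\text{for every }f\in\mathcal F_\delta(m_\xi). \tag{D.1}$$

PROOF OF THEOREM 4.3, PART 2. By compactness, there are open sets $O_1,\dots,O_k$ covering $\mathcal Y$ and nondegenerate compact intervals $I_i\subset I$ such that $p(x,y)=0$ for $x$ near $I_i$ and $y\in O_i\cap\mathcal Y$. Let $(t_i)$ be a smooth partition of unity on $\mathcal Y$ subordinate to this cover.

Take for $\Delta$ a small fixed multiple of $\delta_n$. The bumps then vanish almost surely at the design points. By (D.1) with $T_j=\widehat f(z_j)$, the loss is at least $c\delta_n^s$ with probability at least $1/2$. Part 2 of Theorem 3.2 gives the bound $c\psi_n$. Use the larger of the two. ∎

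PROOF OF THEOREM 4.2. *Upper bound.* Let $\mathcal D$ be the unit cube and $q=\mathbf 1_{\mathcal D}$. Take $K$ from Lemma A.1, with support in $[-R,R]$. Put

$$p_*(x)=\inf\{p(t,y):|t-x|\le R,\ y\in\mathcal D\},\qquad h(x)=(np_*(x))^{-1/(2s+1)}.$$

Set $\widehat f(x)=0$ if $h(x)>1$, and otherwise

$$\widehat f(x)=\frac1n\sum_{i=1}^nK_{h(x)}(X_i-x)\frac{\mathbf 1_{\mathcal D}(Y_i)}{p(X_i,Y_i)}Z_i .$$

In the second case, the bias for $f_q(x)$ is at most $Ch(x)^s$ and the variance is at most $C/(nh(x)p_*(x))$. Since $|f_q|\le B$, the mean squared error is in both cases at most $C(np_*(x))^{-\vartheta}$, for any $0\le\vartheta\le2s/(2s+1)$.

The conditional variance of $X$ given $Y$ is $1-\rho^2$, so

$$p_*(x)\ge C^{-1}\exp\Big(-\frac{x^2}{2(1-\rho^2)}-C|x|\Big).$$

Thus $\int p_*^{-\vartheta}p^X<\infty$ whenever $\vartheta<1-\rho^2$, which gives the upper bound.

*Lower bound.* For functions of $x$ alone, the minimax integrated squared error on $[0,1]$ is at least $cn^{-2s/(2s+1)}$ (Stone, 1982). The same bound holds modulo constants, because the usual hypercube can be built from bumps of integral zero. It remains to obtain the exponent $1-\rho^2$ when $\rho\ne0$.

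Let $U=\mathbb E[X|Y]$, an affine function of $Y$. Take $k=2$. Let $t_1$ be a smooth function of $U$ with values in $[0,1]$, equal to one for $U\le-1$ and to zero for $U\ge1$. Let $t_2=1-t_1$. Set

$$x_n=\sqrt{2(1-\rho^2)\log n},\qquad I_1=[x_n+2,x_n+3],\qquad I_2=-I_1,$$

and take a small fixed $\Delta$.

An observation can meet a bump only if $|X-U|\ge x_n$. Since $X-U\sim\mathcal N(0,1-\rho^2)$, this has probability $o(1/n)$. Hence (D.1) holds with probability at least $1/2-o(1)$.

Let $T_j$ be the average of $\widehat f$ over $[z_j-\Delta/4,z_j+\Delta/4]$. If this average does not exist, the loss is infinite. The section $m_\xi(x,\cdot)$ is constant in $x$ on that interval, so every faithful curve is constant there. By (D.1) and the Cauchy–Schwarz inequality, every faithful $f$ satisfies

$$\int(\widehat f-f)^2p^X\ge\frac\Delta2\Big(\frac V2\Big)^2p^X(x_n+4)=n^{-(1-\rho^2)+o(1)}.$$

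Taking expectations completes the proof. ∎
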